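# Estimation of Functional Derivatives from Sparse and Noisy Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In longitudinal studies a functional predictor is seen only through a few noisy measurements. We ask how accurately a nonparametric regression functional and its derivatives can then be estimated. Each of $n$ curves of smoothness $r$ is measured at $m$ independent uniform times, with normal errors of known, bounded variance $\sigma^2$. The functional is bounded and has $s$ derivatives bounded in Hilbert–Schmidt norm. Suppose the unknown law of the curves is Gaussian, or has a density bounded above and below with respect to a Gaussian law. We show that derivatives of order $k<s$ along the eigenfunctions can be estimated with root integrated mean squared error of order $\delta^{s-k}$, where
$$\delta=m^{-(r+1)}+\sigma(m\log n)^{-1/2}+(\log n)^{-(r+1)}.$$
For Brownian motion, its integrals, and other Gaussian processes with a local structure, this rate is minimax optimal, simultaneously in $n$, $m$ and $\sigma$. For these processes, the number of measurements per curve that is necessary and sufficient to match the rate for fully observed curves is of order $\log n$ without noise and $(\log n)^{2r+1}$ with fixed noise.

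*Key words and phrases.* Characteristic functional, gradient field, longitudinal data, measurement error, minimax rate, phase transition.

## 1. Introduction

The derivative of a regression functional describes how the mean response changes when the shape of a predictor curve is perturbed. Nonparametric estimators of it compare subjects whose curves are close, and so presuppose that the curves are known accurately. In longitudinal studies they are not. It is then unclear how much of the functional is determined by the data, even with unlimited numbers of subjects.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=g(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{1}$$
$X$ is a continuous random function on $\mathcal I=[0,1]$, and $g$ is a functional on $L_2(\mathcal I)$. We observe the responses $Y_i$ and the pairs $(T_{il},U_{il})$, where
$$U_{il}=X_i(T_{il})+\sigma e_{il},\qquad 1\le l\le m. \tag{2}$$
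The times $T_{il}$ are uniform on $\mathcal I$ and the errors $e_{il}$ are standard normal. They are independent of one another and of the pairs $(X_i,Y_i)$. We take $\sigma\ge0$ to be known, and $n\ge3$.

Hall, Müller and Yao (2009) proposed a consistent estimator of functional derivatives for fully observed curves, and listed the treatment of irregular or sparse measurements as a problem for further study. For fully observed curves much is now known; see Ferraty and Vieu (2006), Mas (2012), Meister (2016) and, for derivatives, Ferraty and Nagy (2022). Following work of Adcock, Maier and Parhi (2025), Liu (2026) found the minimax integrated rate for Lipschitz functionals under known Gaussian and other product laws. In our notation it is $(\log n)^{-(r+1)}$.

Under (2), sharp results concern mainly linear problems. These include mean estimation [Cai and Yuan (2011)] and functional linear regression, treated by Yao, Müller and Wang (2005) and optimally by Yan and Yao (2026). Nonparametric methods have relied on recovering individual curves, or the distances between them. Forzani, Fraiman and Llop (2016) let the grid become dense, and Lin and Yao (2021) treat curves on a manifold with $m$ growing polynomially in $n$. We know of no earlier minimax rate for a general functional of finite smoothness, or for its derivatives, under (2).

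Write $\theta_1\ge\theta_2\ge\cdots$ and $\psi_1,\psi_2,\ldots$ for the positive eigenvalues and the eigenfunctions of the covariance operator $V$ of $X$. The components of the derivative of $g$ at $x$ are $\gamma_{xj}=Dg(x)\psi_j$. Put
$$\delta=m^{-(r+1)}+\sigma(m\log n)^{-1/2}+(\log n)^{-(r+1)}, \tag{3}$$
where $r$ is the smoothness of the curves. For Gaussian and comparable predictors, and functionals with $s$ bounded Hilbert–Schmidt derivatives, we estimate $g$ at rate $\delta^s$ and $\gamma_{xj}$ at rate $\delta^{s-1}$, without knowing the law of $X$. Under a locality condition, satisfied for example by Brownian motion, each term in (3) is unavoidable. The first measures what cannot be identified, the second is the cost of measurement error, and the third is the cost of infinite dimension.

The first term is much smaller than the error $m^{-r}$ of interpolating a curve, for the following reason. Half of the measurements give an interpolant with residual $R$. The other half give unbiased estimators of the powers of $\langle\omega,R\rangle=\int\omega R$, up to an order proportional to $m$. A Taylor polynomial of that order approximates $\exp(\mathrm i\langle\omega,R\rangle)$ until $\|\omega\|m^{-r}$ is comparable with $m$. By pooling subjects we can therefore resolve frequencies $\omega$ of norm up to order $m^{r+1}$. The closest precedent is the estimation of a binomial mixing distribution from $m$ trials per subject, where Tian, Kong and Valiant (2017) and Vinayak et al. (2019) found the rates $m^{-1}$ and $(m\log n)^{-1/2}$.

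Section 2 defines the estimator. Section 3 gives an oracle inequality that needs no Gaussian assumption (Theorem 1), the convergence rates (Theorem 2) and their optimality (Theorem 3). Examples and consequences for study design are in Section 4, and proofs are in Section 5.

## 2. Proposed estimation procedure

Fix $r>0$ and an integer $s\ge1$, and put $p=\lceil r\rceil$. We write $D^kf(x)$ for the $k$th Fréchet derivative and $\|D^kf(x)\|$ for its Hilbert–Schmidt norm, that is, the $L_2(\mathcal I^k)$ norm of its kernel. The procedure involves constants $A\ge1$ and $c_0\in(0,1)$ and a positive integer $A_1$. Define
$$d=\lfloor c_0\delta^{-1/(r+1)}\rfloor,\qquad \Omega=d^{r+1},\qquad J=A_1d. \tag{4}$$
If $d=0$ we take $\hat g=0$. Otherwise we begin by estimating
$$\phi_a(\omega)=E\{Y^a\exp(\mathrm i\langle\omega,X\rangle)\},\qquad a=0,1.$$
Fix $\omega$, consider one subject, and drop the subject's index.

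*Reconstruction.* Starting from $\mathcal I$, bisect intervals until each interval $I$ satisfies
$$|I|^{2r}\int_I\omega^2\le\|\omega\|^2J^{-2r-1}, \tag{5}$$
bisecting only those that violate (5). This is the construction of Birman and Solomyak (1967). Call the resulting partition $\mathcal P$. Cut each $I\in\mathcal P$ into $2p+1$ equal pieces, and call the $p+1$ odd-numbered pieces *windows*.

Let $m_1=\lceil m/2\rceil$, and let $G$ be the event that every window $W$ contains at least $m_1|W|/4$ of $T_1,\ldots,T_{m_1}$. On $G$, for $y\in\mathbb C^m$, let $\mathcal Ry$ be the piecewise polynomial of degree at most $p$ on $\mathcal P$ such that, for each window $W$, the values $\mathcal Ry(T_l)$ and $y_l$ have the same average over $\{l\le m_1:T_l\in W\}$. Section 5.5 shows that it exists and is unique.

*Correction for the residual.* From the indices $l>m_1$ form disjoint blocks $\mathcal K_1,\ldots,\mathcal K_J$ of size $m_2=\lfloor m/(2J)\rfloor$. Put
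$$Z_0(y)=\int\omega\,\mathcal Ry,\qquad Z_k(y)=\frac1{m_2}\sum_{l\in\mathcal K_k}\omega(T_l)\{y_l-\mathcal Ry(T_l)\},$$
$$F(y)=e^{\mathrm iZ_0(y)}\sum_{k=0}^J\frac{\mathrm i^k}{k!}Z_1(y)\cdots Z_k(y),\qquad
\Pi(y)=\sum_{\mathcal A\subseteq\{1,\ldots,J\}}\frac1{(\#\mathcal A)!}\prod_{k\in\mathcal A}|Z_k(y)|.$$
Empty products equal 1. Series like $F$ are used in Monte Carlo integration [Wagner (1987)].

*Correction for noise.* We add imaginary noise, a device going back to Stefanski (1989). Let $z\in\mathbb C^m$ have independent standard normal real and imaginary parts, and define
$$\tau^2=E_z\{e^{2|Z_0(\sigma z)|}\Pi(\sigma z)^2\}.$$
This is a known function of the measurement times. With $e'$ a simulated standard normal $m$-vector, put
$$\Xi(\omega)=P(G)^{-1}\,1_G\,1\{\tau\le n^{1/8}\}\,F(U+\mathrm i\sigma e'). \tag{6}$$

*Pooling.* Form $\lceil n^{1/4}\rceil$ disjoint groups of subjects, of equal and maximal size, and average $Y^a\Xi(\omega)$ within each group. The real and imaginary parts of $\hat\phi_a(\omega)$ are the medians of those of the averages, truncated to $[-L-1,L+1]$. Here $L$ is a bound for $|g|$.

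*Penalized least squares.* Let $M$ be the power of 2 in $[n^{1/8},2n^{1/8})$. Let $\mathcal S_M$ be the space of piecewise polynomials of degree at most $p$ on $M$ equal intervals. Choose a symmetric $n^{-1}$-net $\mathcal W$, of minimal size, within the ball of radius $A\Omega$ in $\mathcal S_M$. Let $\mathcal F$ consist of the real functionals
$$f(x)=\sum_{\omega\in\mathcal W}a_\omega e^{\mathrm i\langle\omega,x\rangle},\qquad a_{-\omega}=\bar a_\omega,\qquad \sum_\omega|a_\omega|\le e^{Ad}.$$
We take $\hat g$ to minimize, over $\mathcal F$,
$$\hat\Psi(f)=\operatorname{Re}\Big[\sum_{\omega,\omega'}a_\omega\bar a_{\omega'}\{1+\Omega^{-2s}\langle\omega,\omega'\rangle^s\}\hat\phi_0(\omega-\omega')-2\sum_\omega a_\omega\hat\phi_1(\omega)\Big]. \tag{7}$$
The estimator of $D^kg$ is $D^k\hat g$. Neither the mean nor the covariance of $X$ is used.

## 3. Theoretical properties

### 3.1. An oracle inequality for the estimator of $g$

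For an interval $I$, let $\Delta_I$ be the error of best uniform approximation of $X$ on $I$ by polynomials of degree at most $p$. For a partition $\mathcal P$, put $S_{\mathcal P}=\sum_{I\in\mathcal P}|I|^{-2r}\Delta_I^2$. Let $B\ge1$ be a constant.

**Assumption 1.** We have $\sigma\le B$, $E(\varepsilon^2\mid X)\le B^2$ and $E\|X\|^2\le B^2$. For every finite partition $\mathcal P$ of $\mathcal I$ into dyadic intervals,
$$E\exp(S_{\mathcal P}/B^2)\le\exp(\#\mathcal P). \tag{8}$$

This is the sense in which the curves have smoothness $r$. Condition (8) holds for every law on a bounded set of $r$-Hölder functions, and for the Gaussian processes in Section 4.

Let $\mu$ be the law of $X$, and define
$$\mathcal E(f)=\int\{(f-g)^2+\Omega^{-2s}\|D^sf\|^2\}\,d\mu.$$
Let $\mathcal B(A,d)$ be the class of real functionals $f(x)=\int e^{\mathrm i\langle\omega,x\rangle}\nu(d\omega)$, where $\nu$ is a complex measure on $\{\omega:\|\omega\|\le A\Omega\}$ of total variation at most $e^{Ad}$.

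**Theorem 1.** *Suppose that Assumption 1 holds and $|g|\le L$. For each $A\ge1$ there are constants $A_1$, $c_0$ and $C$, depending only on $(A,r,s,B,L)$, such that, whenever $d\ge1$,*
$$E\,\mathcal E(\hat g)\le2\inf_{f\in\mathcal B(A,d)}\mathcal E(f)+Ce^{-d}.$$

For example, suppose that $g(x)=\int e^{\mathrm i\langle\omega,x\rangle}\nu(d\omega)$ with $\int(1+\|\omega\|)^s\,d|\nu|\le L$, a condition of the type used by Barron (1993). Truncating $\nu$ and taking $A\ge\log L$ gives integrated mean squared error $O(\delta^{2s})$ under Assumption 1 alone.

### 3.2. Convergence rates of derivative estimators

Let $\mathcal G(L,s)$ be the class of $s$ times continuously Fréchet differentiable functionals with $\|D^kg(x)\|\le L$ for all $x$ and $0\le k\le s$. For $s=1$ these are the continuously differentiable functionals with bound and Lipschitz constant at most $L$.

**Assumption 2.** For some Gaussian law $\mu_0$ on $L_2(\mathcal I)$, we have $B^{-1}\mu_0\le\mu\le B\mu_0$.

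The law $\mu_0$ is unknown. The principal component scores of $X$ may be dependent or skewed, and no spacing of eigenvalues is required. Write $\partial_j$ for differentiation in the direction $\psi_j$, and put $\lambda_j=\theta_j/(\theta_j+\delta^2)$.

**Theorem 2.** *The constants $A$, $A_1$ and $c_0$ can be chosen, depending only on $(r,s,B,L)$, so that the following holds under Assumptions 1 and 2. For all $n\ge3$, $m\ge1$ and $0\le k<s$,*
$$\sup_{g\in\mathcal G(L,s)}\ \sum_{j_1,\ldots,j_k}\lambda_{j_1}\cdots\lambda_{j_k}\,E\int\{\partial_{j_1}\cdots\partial_{j_k}(\hat g-g)\}^2d\mu\le C\delta^{2(s-k)}, \tag{9}$$
*where $C$ depends only on $(r,s,B,L)$.*

For $k=0$, (9) reads $E\int(\hat g-g)^2d\mu\le C\delta^{2s}$. Since $\delta\le2+B$, each fixed $\lambda_j$ is bounded away from zero, so every fixed component of $D^kg$ is estimated at rate $\delta^{s-k}$. For $s\ge2$, with $\hat\gamma_{xj}=D\hat g(x)\psi_j$, (9) also controls a growing number of gradient components at once:
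$$\sum_{j:\,\theta_j\ge\delta^2}E\int(\hat\gamma_{xj}-\gamma_{xj})^2\mu(dx)\le2C\delta^{2(s-1)}.$$

### 3.3. Optimality

The lower bound requires that $X$ contain independent local fluctuations of the size permitted by (8).

**Assumption 3.** The process $X$ is centered and Gaussian. For each integer $d\ge1$ there are orthogonal functions $w_1,\ldots,w_d$ such that:

(a) the variables $\zeta_l=\langle w_l,X\rangle$ are independent and standard normal;

(b) at each $t$, at most one of the functions $b_l(t)=\operatorname{cov}\{\zeta_l,X(t)\}$ is nonzero;

(c) $\|w_l\|\le Bd^{r+1/2}$ and $\|b_l\|\le Bd^{-r-1/2}$.

**Theorem 3.** *Suppose that Assumption 3 holds and that $\varepsilon$ is standard normal and independent of $X$. Fix $j\ge1$ and $0\le k<s$. There is $c>0$ such that, for all $n\ge3$, $m\ge1$ and $\sigma\in[0,B]$,*
$$\inf_{\tilde\gamma}\ \sup_{g\in\mathcal G(L,s)}E\int(\tilde\gamma-\partial_j^kg)^2d\mu\ge c\,\delta^{2(s-k)}. \tag{10}$$
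*The infimum is over all estimators, including those that use $\mu$. If the curves are observed completely, the same risk is at least $c(\log n)^{-2(r+1)(s-k)}$. If instead all subjects are measured on a common deterministic grid of $m$ points, it is at least $c\,m^{-(2r+1)(s-k)}$.*

Thus, under Assumptions 1 and 3 with standard normal regression errors, the minimax risk is of exact order $\delta^{2(s-k)}$.

## 4. Application to the design of longitudinal studies

We first give processes to which the results apply. Condition (8) holds, for some $B$, for every centered Gaussian process whose reproducing kernel Hilbert space embeds continuously in the Sobolev space $H^{r+1/2}(\mathcal I)$. This includes the Matérn process of index $r$, and $q$-fold integrated Brownian motion with $r=q+\frac12$, $q\ge0$.

To see this, subtract from a function $f$ its least squares polynomial of degree $p$ on $I$, and rescale $I$ to unit length. By the Bramble–Hilbert lemma [Dupont and Scott (1980)] and Sobolev embedding, the remainder has Hölder norm of order $\min(r,\frac12)$ at most $C|I|^r|f|_{H^{r+1/2}(I)}$. Dudley's entropy bound then gives $E\Delta_I^2\le C|I|^{2r}$, so $ES_{\mathcal P}\le C\#\mathcal P$. The squared Sobolev seminorm is superadditive over intervals, so the seminorm $S_{\mathcal P}^{1/2}$ is bounded on the unit ball of the reproducing kernel space, uniformly in $\mathcal P$. Gaussian concentration now gives (8).

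Assumption 3 holds for the $q$-fold integral of a Brownian motion $\mathbb W$. Take a smooth $\varphi$, compactly supported in $(0,1)$, with $\|\varphi^{(q+1)}\|=1$. Put $b_l(t)=d^{-r}\varphi(dt-l+1)$ and $w_l=(-1)^{q+1}b_l^{(2q+2)}$. Then $\zeta_l=\int b_l^{(q+1)}d\mathbb W$, and (a)–(c) follow.

For arbitrary $r>0$, all three assumptions on $X$ hold for a series in sufficiently smooth, compactly supported orthonormal wavelets, with independent $N(0,2^{-(2r+1)\ell})$ coefficients at level $\ell$. For Assumption 3, select $d$ wavelets with disjoint supports from a level with $2^\ell\asymp d$.

For integrated Brownian motions and these wavelet series, with fixed $\sigma>0$, there are three regimes.

| Measurements per curve | Order of $\delta$ |
|---|---|
| $m\le(\log n)^{1/(2r+1)}$ | $m^{-(r+1)}$ |
| $(\log n)^{1/(2r+1)}\le m\le(\log n)^{2r+1}$ | $(m\log n)^{-1/2}$ |
| $m\ge(\log n)^{2r+1}$ | $(\log n)^{-(r+1)}$ |

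In the first regime, neither more subjects nor more precise measurements improve the rate. In particular, uniform consistency is impossible for bounded $m$. In this regime irregular times are also strictly better than any common grid, for which $m^{-(r+1)}$ must be replaced by at least $m^{-(r+1/2)}$. In the third regime, observing whole curves would not improve the rate. When $\sigma=0$ there is a single transition, at $m\asymp\log n$.

These conclusions concern the information in the data. The estimator is not designed for efficient computation, and its tuning uses $r$, $s$, $B$ and $L$. For $s\ge2$ we make no claim about the larger classes defined by operator norms of derivatives.

## 5. Additional results and proofs

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $m$, $\sigma$, $d$, $J$ or $\omega$.

### 5.1. Bounds for the statistic $\Xi(\omega)$

The following result is the basis of the upper bounds. Its proof, in Section 5.5, does not use the other theorems.

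**Theorem 4.** *Suppose that Assumption 1 holds and $|g|\le L$. There are $c_1,C>0$, depending only on $(r,B,L)$, such that, if*
$$1\le J\le c_1\min(m,\log n),\qquad\|\omega\|\le c_1J^{r+1},\qquad\sigma^2\|\omega\|^2\le c_1m\log n, \tag{11}$$
*then, for $a=0,1$,*
$$|E\{Y^a\Xi(\omega)\}-\phi_a(\omega)|\le Ce^{-J/2},\qquad E|Y^a\Xi(\omega)|^2\le Cn^{1/2}.$$

We also record a consequence of (8). Let $\mathcal Q_M$ be orthogonal projection onto $\mathcal S_M$, for any power $M$ of 2. Jensen's inequality gives $ES_{\mathcal P}\le B^2\#\mathcal P$, and hence
$$E\|X-\mathcal Q_MX\|^2\le B^2M^{-2r}. \tag{12}$$

### 5.2. Proof of Theorem 1

Choose $A_1\ge4A+2$ with $c_1A_1^{r+1}\ge2A$. By (3) and (4),
$$d\le c_0\min(m,\log n),\qquad \sigma^2\Omega^2\le c_0m\log n.$$
Thus, for small $c_0$, (11) holds whenever $\|\omega\|\le2A\Omega$, and also $n^{-1/8}\le e^{-J/2}$.

By Theorem 4, each group average has variance at most $Cn^{-1/4}$. By the inequalities of Chebyshev and Hoeffding, each median is within $Cn^{-1/8}$ of the corresponding expectation, except with probability at most $\exp(-n^{1/4}/8)$. Also $\log\#\mathcal W\le Cn^{1/8}\log n$. Since the estimators are bounded, a union bound gives
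$$E\max|\hat\phi_a(\omega)-\phi_a(\omega)|\le Ce^{-J/2},$$
where the maximum is over all terms occurring in (7).

Replacing $\hat\phi_a$ by $\phi_a$ in (7) gives $\Psi(f)=\mathcal E(f)-\int g^2d\mu$. Therefore $E\sup_{\mathcal F}|\hat\Psi-\Psi|\le Ce^{2Ad-J/2}\le Ce^{-d}$, and
$$E\,\mathcal E(\hat g)\le\inf_{f\in\mathcal F}\mathcal E(f)+Ce^{-d}. \tag{13}$$

Now take $f\in\mathcal B(A,d)$. Replace each frequency $\omega$ by a point of $\mathcal W$ nearest to $\mathcal Q_M\omega$, and take the real part. This gives $f^*\in\mathcal F$ with
$$\Omega^{-k}\|D^k(f^*-f\circ\mathcal Q_M)(x)\|\le Ce^{Ad}n^{-1}(1+\|x\|),\qquad k=0,s.$$
Moreover, $\|D^s(f\circ\mathcal Q_M)(x)\|\le\|D^sf(\mathcal Q_Mx)\|$, and both $f$ and $\Omega^{-s}D^sf$ have Lipschitz constant at most $C\Omega e^{Ad}$. By (12),
$$\mathcal E(f^*)^{1/2}\le\mathcal E(f)^{1/2}+Ce^{Ad}(n^{-1}+\Omega n^{-r/8}).$$
The last term is at most $Ce^{-d}$ if $c_0$ is small. Together with (13), this proves the theorem. ∎

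### 5.3. Proof of Theorem 2

If $d=0$, then $\delta\ge c$ and the result is trivial. Otherwise $\Omega\asymp\delta^{-1}$. The main task is to approximate $g$ from $\mathcal B(A,d)$. Hermite expansions were used for Lipschitz functionals by Adcock, Griebel and Maier (2024) and Liu (2026). Here they must be converted into Fourier integrals with controlled frequency and total variation.

In Steps 1–4, expectations and eigenpairs $(\theta_j,\psi_j)$ refer to $\mu_0$, and constants depend only on $(r,s,B,L)$. Both $\mathcal G(L,s)$ and $\mathcal B(A,d)$ are translation invariant, so we may center $\mu_0$. Assumption 2 and (12) give $\sum_j\theta_j\le C$ and $\sum_{j>(p+1)M}\theta_j\le CM^{-2r}$, whence
$$\theta_j\le Cj^{-2r-1}. \tag{14}$$
Write $\|f\|_*^2=E|f|^2+\Omega^{-2s}E\|D^sf\|^2$.

*Step 1: two inequalities.* Put $\eta_j=\theta_j^{-1/2}\langle x,\psi_j\rangle$. Expand a functional with bounded derivatives up to order $s$ as $f=\sum_\alpha f_\alpha H_\alpha(\eta)$, in orthonormal Hermite polynomials. Define
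$$\beta_j=\min\{1,(\Omega^2\theta_j)^{-1}\},\qquad\ell_\alpha=\sum_j\alpha_j\beta_j.$$
The operator $\partial_j$ lowers $\alpha_j$ by one and multiplies by $(\alpha_j/\theta_j)^{1/2}$. Gaussian integration by parts and Parseval's identity therefore give, for $k\le s$,
$$\sum_{j_1,\ldots,j_k}\Big(\prod_{i=1}^k\beta_{j_i}\theta_{j_i}\Big)E(\partial_{j_1}\cdots\partial_{j_k}f)^2=\sum_\alpha f_\alpha^2\,\pi_k(\alpha).$$
Here $\pi_k(\alpha)$ is the sum of the products of $k$ entries, drawn in order and without replacement, from a list containing $\alpha_j$ copies of each $\beta_j$. Since $\beta_j\le1$, we have $(\ell_\alpha-k)_+^k\le\pi_k(\alpha)\le\ell_\alpha^k$. Taking $k=s$ and using $\beta_j\theta_j\le\Omega^{-2}$ yields
$$\sum_\alpha f_\alpha^2(\ell_\alpha-s)_+^s\le\Omega^{-2s}E\|D^sf\|^2. \tag{15}$$
As $\ell^k\le C\{1+(\ell-s)_+^s\}$ for $k\le s$, it follows that
$$\sum_{j_1,\ldots,j_k}\Big\{\prod_{i=1}^k\min(1,\Omega^2\theta_{j_i})\Big\}E(\partial_{j_1}\cdots\partial_{j_k}f)^2\le C\Omega^{2k}\|f\|_*^2. \tag{16}$$

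*Step 2: smoothing.* Let $j_*\le C\Omega^{2s}$ be the number of eigenvalues that are at least $\Omega^{-2s}$, and put $g_1=E(g\mid\eta_1,\ldots,\eta_{j_*})$. Then $|g_1|\le L$ and
$$E(g-g_1)^2\le\sum_{j>j_*}\theta_jE(\partial_jg)^2\le L^2\Omega^{-2s}.$$
Until the end of Step 4, only the coordinates $j\le j_*$ are used. Consider the polynomial
$$\chi(t)=\sum_{l=d}^{2d}\binom{2d}lt^l(1-t)^{2d-l}=\sum_{l=d}^{2d}\chi_lt^l,\qquad\sum_l|\chi_l|\le9^d,$$
and define
$$g_2=\sum_\alpha\chi(e^{-\ell_\alpha/(8s)})g_\alpha H_\alpha=\sum_{l=d}^{2d}\chi_l\,g^{[l]},\qquad g^{[l]}=\sum_\alpha e^{-l\ell_\alpha/(8s)}g_\alpha H_\alpha.$$
If $\ell_\alpha\le2s$, the argument of $\chi$ exceeds $3/4$, and Hoeffding's inequality gives $1-\chi\le e^{-d/4}$. The other indices are controlled by (15). Also $0\le\chi\le1$ on $[0,1]$, and the mean squares of derivatives are diagonal in the Hermite coefficients. Hence
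$$E(g-g_2)^2\le C\Omega^{-2s},\qquad E\|D^sg_2\|^2\le L^2. \tag{17}$$

*Step 3: an integral of exponentials.* Fix $l\in[d,2d]$, and put $y_j=l\beta_j/(8s)$ and $\rho_j=e^{-y_j}$. By (14), $y_j\ge c\min\{d,(j/d)^{2r+1}\}$. The decreasing function $\varphi(y)=-\log(1-e^{-y/2})$ satisfies
$$\sum_{j\le j_*}\varphi(y_j)\le j_*\varphi(cd)+d\int_0^\infty\varphi(ct^{2r+1})\,dt\le Cd.$$
This gives the first two of the bounds
$$\prod_j(1-\rho_j)^{-1}\le e^{Cd},\qquad\sum_je^{-y_j/2}\le Cd,\qquad\frac d{\Omega^2\theta_j}\,\frac{\rho_j}{1-\rho_j}\le Ce^{-y_j/2}. \tag{18}$$
For the third, write $\rho_j/(1-\rho_j)=e^{-y_j/2}/\{2\sinh(y_j/2)\}$. If $\beta_j<1$, then $d/(\Omega^2\theta_j)\le8sy_j$. If $\beta_j=1$, then $y_j\ge d/(8s)$, while $d/(\Omega^2\theta_j)\le d\Omega^{2s}$ is bounded by a power of $d$.

We use the representation of Bargmann (1961). Let $z=u+\mathrm iv$, where the $u_j$ and $v_j$ are independent $N(0,\rho_j/2)$ variables with joint law $P_\rho$. Put
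$$e_z(\eta)=\exp(z\cdot\eta-z\cdot z/2)=\sum_\alpha\frac{z^\alpha H_\alpha(\eta)}{\sqrt{\alpha!}},\qquad \Gamma(z)=E(g_1e_z)=\sum_\alpha\frac{g_\alpha z^\alpha}{\sqrt{\alpha!}}.$$
The monomials $z^\alpha$ are orthogonal under $P_\rho$, with squared norms $\alpha!\rho^\alpha$. Comparing Hermite coefficients gives
$$g^{[l]}=\int\Gamma(\bar z)e_z\,dP_\rho;$$
absolute convergence in $\|\cdot\|_*$ follows from (20) and (21) below. Since $|\Gamma(\bar z)|\le Le^{|v|^2/2}$, we may write
$$g^{[l]}=\int e^{(u+\mathrm iv)\cdot\eta}\,\nu_l(du,dv),\qquad d|\nu_l|\le Le^{|v|^2-|u|^2/2}\,dP_\rho. \tag{19}$$

The measure $e^{|v|^2+|u|^2/2}dP_\rho$ has mass at most $\prod_j(1-\rho_j)^{-1}$. After normalization, it makes the $u_j$ and $v_j$ independent centered normal variables, with variances at most $\rho_j$ and $\rho_j/(1-\rho_j)$, respectively. Under this law, by (18), the quantity
$$Q=|u|^2+d\,\Omega^{-2}\sum_j(u_j^2+v_j^2)/\theta_j$$
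is a weighted sum of independent $\chi^2_1$ variables, with weights at most $C$ and total weight at most $Cd$. Consequently, for some $c_2>0$,
$$\int e^{|u|^2+2c_2Q}\,d|\nu_l|\le e^{Cd}. \tag{20}$$
On the other hand,
$$\|e^{(u+\mathrm iv)\cdot\eta}\|_*\le e^{|u|^2}\{1+(Q/d)^s\}^{1/2}\le Ce^{|u|^2+c_2Q}. \tag{21}$$
Hence, for a large constant $A_2$, restricting (19) to $\{Q\le A_2d\}$ changes it by at most $Ce^{-4d}$ in $\|\cdot\|_*$.

*Step 4: real frequencies.* Interpolate $t\mapsto e^{ty}$ by a polynomial at the nodes $\mathrm ik/K$, $0\le k<K$, and evaluate at $t=1$. The result has the form $E_K(y)=\sum_{k<K}a_ke^{\mathrm iky/K}$, and Lagrange's formula gives
$$\sum_k|a_k|\le2^{K/2}\sum_k\frac{K^{K-1}}{k!\,(K-1-k)!}\le e^{3K}.$$
The Hermite–Genocchi formula for the remainder gives, for all complex $y$,
$$|e^y-E_K(y)|\le2^{K/2}|y|^Ke^{|y|}/K!\le2^{-K}e^{4|y|}.$$
By Cauchy's estimate, the first $s$ derivatives obey the same bound up to a constant. Thus, on $\{Q\le A_2d\}$,
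$$\big\|\{e^{u\cdot\eta}-E_K(u\cdot\eta)\}e^{\mathrm iv\cdot\eta}\big\|_*\le C2^{-K}e^{16A_2d}.$$
Take $K$ to be a large integer multiple of $d$. By (20), replacing $e^{u\cdot\eta}$ by $E_K(u\cdot\eta)$ in the restricted integral costs at most $Ce^{-4d}$. The result is a Fourier integral of total variation at most $e^{Cd}$, with frequencies
$$\omega=\sum_j(v_j+ku_j/K)\theta_j^{-1/2}\psi_j,\qquad\|\omega\|^2\le2A_2\Omega^2.$$
Sum these approximations with weights $\chi_l$ and take the real part. For a constant $A=A(r,s,B,L)$, we obtain $f\in\mathcal B(A,d)$ with $\|f-g_2\|_*\le C9^de^{-4d}\le Ce^{-d}$.

*Step 5: conclusion.* By (17) and Assumption 2, $\mathcal E(f)\le C\Omega^{-2s}$. Theorem 1 gives $E\,\mathcal E(\hat g)\le C\Omega^{-2s}$. Since $\|D^sg\|\le L$ and $\mu_0\le B\mu$, we obtain $E\|\hat g-g\|_*^2\le C\Omega^{-2s}$. Applying (16) to $\hat g-g$ proves (9) with $\mu_0$ and its covariance $V_0$ in place of $\mu$ and $V$.

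Finally, the weighted sum in (9) is the quadratic form of $\{V(V+\delta^2)^{-1}\}^{\otimes k}$, evaluated at $D^k(\hat g-g)$ and integrated. Assumption 2 implies $V\le BV_0$. By operator monotonicity, $V(V+\delta^2)^{-1}\le BV_0(V_0+\delta^2)^{-1}$. Together with $\mu\le B\mu_0$, this proves (9). ∎

### 5.4. Proof of Theorem 3

It suffices to treat the three terms of (3) separately. In this proof $d$ and $\Omega$ are chosen afresh, always larger than a sufficiently large constant. Constants may depend on $j$ and $\mu$. We use the two-point inequality: if two data distributions are at total variation distance at most $\frac12$, and the corresponding targets are at distance $2\Delta$ in a Hilbert space, then the average of the two mean squared errors is at least $\Delta^2/2$.

Given $d$, take $w_l$, $b_l$ and $\zeta_l$ from Assumption 3. Put $\xi_j=\langle\psi_j,X\rangle$ and
$$a_l=\operatorname{cov}(\xi_j,\zeta_l)=\langle b_l,\psi_j\rangle=\theta_j\langle w_l,\psi_j\rangle,\qquad w_0=\psi_j-\sum_{l=1}^da_lw_l.$$
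The $b_l$ are orthogonal, so $\sum_la_l^2\le B^2d^{-2r-1}$. Therefore, for large $d$,
$$\|w_0\|\le C,\qquad\kappa:=\langle w_0,\psi_j\rangle\in[\tfrac12,1],\qquad d\sum_{l=1}^d\langle w_l,\psi_j\rangle^2\le C. \tag{22}$$
The variable $\langle w_0,X\rangle$ has variance $\kappa\theta_j$ and is independent of $\zeta=(\zeta_1,\ldots,\zeta_d)$.

*The term $m^{-(r+1)}$.* Take $d>m$ with $d\asymp m$, and $\Omega=d^{r+1}$. With $\Phi$ the standard normal distribution function, put
$$\vartheta(x)=\Omega\langle w_0,x\rangle+2\pi\sum_{l=1}^d\Phi(\langle w_l,x\rangle),\qquad g_\pm=\pm c_3\Omega^{-s}\cos\vartheta. \tag{23}$$
By orthogonality of $w_1,\ldots,w_d$, the $i$th derivative of the sum has norm at most $Cd^{1/2}d^{i(r+1/2)}\le C\Omega^i$, for $1\le i\le s$. The Hilbert–Schmidt norm is multiplicative under tensor products, so the chain rule shows that $g_\pm\in\mathcal G(L,s)$ for small $c_3$.

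Condition on the times of one subject. As $d>m$, some $b_l$ vanishes at all of them. The variable $\zeta_l$ is then uncorrelated with the measurements, with the other $\zeta_{l'}$ and with $\langle w_0,X\rangle$. It is therefore independent of all of these jointly. Since $\Phi(\zeta_l)$ is uniform, $\vartheta(X)$ modulo $2\pi$ is uniform and independent of $(T,U)$. Hence the data have exactly the same distribution under $g_+$ and $g_-$.

By (22), derivatives in the direction $\psi_j$ of the sum in (23) are bounded. Thus, uniformly,
$$\partial_j^k\cos\vartheta=(\kappa\Omega)^k\{\cos(\vartheta+k\pi/2)+O(\Omega^{-1})\}.$$
The two-point inequality gives the lower bound $c\Omega^{-2(s-k)}$.

For a common grid, the same index $l$ serves for all subjects. Keep only that term of the sum in (23), and take $\Omega=d^{r+1/2}$. The same argument proves the last assertion of the theorem.

*The term $\sigma(m\log n)^{-1/2}$.* Suppose that $\sigma>0$. This part is a normal deconvolution argument; compare Fan and Truong (1993). Use $g_\pm$ as in (23), but with
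$$\vartheta(x)=\Omega\langle\psi_j,x\rangle,\qquad\Omega=C_1(m\log n)^{1/2}/\sigma.$$
The eigenfunction $\psi_j$ is continuous, hence bounded. Given $X-\xi_j\psi_j$, $T$ and $U$, the score $\xi_j$ is normal with variance
$$\Big\{\theta_j^{-1}+\sigma^{-2}\sum_l\psi_j(T_l)^2\Big\}^{-1}\ge c\sigma^2/m.$$
By its Fourier series, the conditional law of $\vartheta(X)$ modulo $2\pi$ is within $\sum_{i\ge1}\exp(-cC_1^2i^2\log n)\le n^{-3}$ of the uniform law in total variation, if $C_1$ is large. The two distributions of the whole sample are therefore within $2n^{-2}<\frac12$ of each other. Also $E\cos^2(\Omega\xi_j+k\pi/2)\ge\frac14$. The lower bound $c\Omega^{-2(s-k)}$ follows.

*The term $(\log n)^{-(r+1)}$.* We reveal the curves completely. Take $d=\lceil C_2\log n\rceil$, $\Omega=d^{r+1}$ and $N=\lfloor e^{d/16}\rfloor$. For $v_1,\ldots,v_N\in\mathbb R^d$ define
$$p_a(\zeta)=e^{v_a\cdot\zeta}\Big/\sum_{a'=1}^Ne^{v_{a'}\cdot\zeta}.$$
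We claim that, for large $C_2$, the vectors can be chosen so that
$$\max_a|v_a|\le3\sqrt d,\qquad E_\zeta\sum_ap_a^2\ge\tfrac14,\qquad\max_aE_\zeta\,p_a\le n^{-1}. \tag{24}$$

Draw the $v_a$ independently from $N(0,I_d)$, so that the $p_a$ are the weights of the random energy model of Derrida (1981). The first property then has probability tending to 1 as $d\to\infty$. Given $\zeta$, the variables $G_a=v_a\cdot\zeta/|\zeta|$ are independent and standard normal. Integration by parts gives
$$|\zeta|\Big(1-E_v\sum_ap_a^2\Big)=E_v\sum_aG_ap_a\le E\max_aG_a\le(d/8)^{1/2}.$$
Since $P(|\zeta|<0.9\sqrt d)\le e^{-cd}$, we get $E_vE_\zeta\sum_ap_a^2\ge\frac12$ for large $d$. The second property thus has probability at least $\frac14$.

For the third, let $\mathcal D$ be the event $\{\max_av_a\cdot\zeta<d/10\}$. Its joint probability is at most $e^{-cd}+\Phi(\sqrt d/9)^N\le2e^{-cd}$ for large $d$. By Markov's inequality, $P_\zeta(\mathcal D)\le e^{-cd/2}$ with probability tending to 1. Moreover,
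$$p_a\le1\{v_a\cdot\zeta>d/20\}+e^{-d/20}+1_{\mathcal D}.$$
Together with the first property, this makes $E_\zeta p_a$ exponentially small in $d$, uniformly in $a$. This proves (24).

Regard $p_a$ as a functional of $x$ through $\zeta_l=\langle w_l,x\rangle$. Put $\omega_a=\sum_lv_{al}w_l$. Then $\|\omega_a\|\le3B\Omega$ and, by (22), $|\langle\omega_a,\psi_j\rangle|\le C$. Induction from the identity $Dp_a=p_a(\omega_a-\sum_{a'}p_{a'}\omega_{a'})$ gives
$$\sum_a\|D^ip_a\|\le C\Omega^i,\qquad\sum_a|\partial_j^ip_a|\le C,\qquad0\le i\le s.$$
For $\epsilon\in\{-1,1\}^N$ and small $c_3\le\frac12$, the functional
$$g_\epsilon(x)=c_3\Omega^{-s}\cos(\Omega\langle w_0,x\rangle)\sum_a\epsilon_ap_a(x)$$
therefore lies in $\mathcal G(L,s)$. Uniformly in $x$ and $\epsilon$,
$$\partial_j^kg_\epsilon=c_3\kappa^k\Omega^{k-s}\{h_\epsilon+O(\Omega^{-1})\},\qquad h_\epsilon(x)=\cos(\Omega\langle w_0,x\rangle+k\pi/2)\sum_a\epsilon_ap_a(x). \tag{25}$$

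Changing one sign $\epsilon_a$ gives a Kullback–Leibler divergence of at most $2nc_3^2Ep_a^2\le\frac12$, and so a total variation distance of at most $\frac12$. Give $\epsilon$ the uniform prior. At each $x$, apply the two-point inequality to the sign for which $p_a(x)$ is largest. By independence of $\langle w_0,X\rangle$ and $\zeta$, the integrated Bayes risk for $h_\epsilon$ is at least
$$\tfrac12\,E\cos^2(\Omega\langle w_0,X\rangle+k\pi/2)\;E\max_ap_a^2\ge\tfrac12\cdot\tfrac14\cdot\tfrac1{16}.$$
Here we used $\max_ap_a\ge\sum_ap_a^2$ and (24). For large $\Omega$, (25) now gives the lower bound $c\Omega^{-2(s-k)}$. This completes the proof of (10), and proves the assertion about fully observed curves. ∎

### 5.5. Proof of Theorem 4

Constants in this proof do not depend on $c_1$, which is chosen small. Put $\Lambda=\sigma^2\|\omega\|^2/m$. Let $E_1$ and $P_1$ denote expectation and probability given $T_1,\ldots,T_{m_1}$, on the event $G$.

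*Step 1: the partition and the event $G$.* A bisected interval of length $2^{-\ell}$ carries more than a fraction $2^{2r\ell}J^{-2r-1}$ of $\|\omega\|^2$. Hence $\mathcal P$ has at most $\min\{2^\ell,CJ(J2^{-\ell})^{2r}\}$ members of length $2^{-\ell}$. Summing over $\ell$,
$$\sum_{I\in\mathcal P}\Big\{1+\log_+\frac1{J|I|}\Big\}\le CJ. \tag{26}$$

Replace the $m_1$ times by a Poisson number of times, with mean $m_1/2$. The window counts become independent, with means $a_W=m_1|W|/2$. By the Paley–Zygmund inequality, the count in a window $W\subset I$ is at least $a_W/2$ with probability at least
$$a_W/\{4(1+a_W)\}\ge c\min(1,J|I|).$$
By (26), all windows meet this requirement with probability at least $e^{-CJ}$. The Poisson number exceeds $m_1$ with probability at most $e^{-cm}$, and adding points preserves the requirement. As $J\le c_1m$, we conclude that
$$P(G)\ge\tfrac12e^{-CJ}. \tag{27}$$

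*Step 2: the reconstruction.* On $G$ each window contains at least one time. A real polynomial attains its average over these times at some point of the window. Points from different windows of $I$ are at least $|I|/(2p+1)$ apart. By Lagrange interpolation, the supremum on $I$ of the absolute value of a polynomial of degree at most $p$ is bounded by $C$ times its largest absolute window average.

Thus $\mathcal R$ is well defined and reproduces piecewise polynomials. It has rank at most $CJ$. Writing $\bar y_W$ for the window averages, the definition of $G$ gives
$$\|\mathcal Ry\|^2\le C\sum_W|W|\,|\bar y_W|^2\le Cm^{-1}|y|^2. \tag{28}$$

Put $x=(X(T_l))_{l\le m}$, $R=X-\mathcal Rx$ and $h=\|\omega R\|$. Then $\sup_I|R|\le C\Delta_I$. By (5) and (11),
$$h^2\le C\|\omega\|^2J^{-2r-1}S_{\mathcal P}\le Cc_1^2JS_{\mathcal P}.$$
So $2h\le Cc_1(J+S_{\mathcal P})$. For small $c_1$, (8), (26) and Jensen's inequality yield
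$$E_1e^{2h}\le e^{J/8}. \tag{29}$$

*Step 3: the statistic without noise.* Given $X$ and the first $m_1$ times, the variables $Z_1(x),\ldots,Z_J(x)$ are independent, with mean $\langle\omega,R\rangle$ and second moment at most $h^2$. Consequently,
$$E_1\{F(x)\mid X\}=e^{\mathrm i\langle\omega,\mathcal Rx\rangle}\sum_{k=0}^J\frac{(\mathrm i\langle\omega,R\rangle)^k}{k!}.$$
Since $|\langle\omega,R\rangle|\le h$, Taylor's formula and (29) give
$$E_1\big|E_1\{F(x)\mid X\}-e^{\mathrm i\langle\omega,X\rangle}\big|\le\frac{E_1h^{J+1}}{(J+1)!}\le2^{-J}E_1e^{2h}\le e^{-J/2}. \tag{30}$$
Each of the $2^J$ terms of $\Pi(x)$ has conditional $L_2$ norm at most $e^h$. Hence
$$E_1\Pi(x)^2\le4^JE_1e^{2h}\le e^{CJ}. \tag{31}$$

*Step 4: the noise.* We have $U+\mathrm i\sigma e'=x+\sigma z$ with $z=e+\mathrm ie'$. The law of $z$ is invariant under multiplication by complex numbers of modulus 1, and $F$ is entire, of exponential growth. The mean value property gives
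$$E_zF(x+\sigma z)=F(x). \tag{32}$$
Expanding the products in $F$, and using $k!\ge i!\,(k-i)!$ and the fact that $Z_0(x)$ is real, we obtain $|F(x+y)|\le e^{|Z_0(y)|}\Pi(x)\Pi(y)$. Therefore
$$|F(x)|\le\Pi(x),\qquad E_z|F(x+\sigma z)|^2\le\tau^2\Pi(x)^2. \tag{33}$$

We next show that
$$E_1\tau\le e^{C(J+\Lambda)}. \tag{34}$$
By (28), the real and imaginary parts of $Z_0(\sigma z)$ are centered normal with variance at most $C\Lambda$. So $e^{|Z_0(\sigma z)|}$ has $L_4$ norm at most $Ce^{C\Lambda}$. A polynomial $f$ of degree at most $J$ in normal variables satisfies $\|f\|_4\le3^{J/2}\|f\|_2$ [Janson (1997), Chapter 5], and hence $\|f\|_4\le3^{3J/2}\|f\|_1$ by Hölder's inequality. Apply this to each product in $\Pi(\sigma z)$, with all times fixed. It gives
$$\tau\le e^{C(J+\Lambda)}E_z\Pi(\sigma z).$$

Now condition only on the first $m_1$ times and the first $m_1$ coordinates of $z$. The variables $Z_k(\sigma z)$, $k\ge1$, are then independent, with absolute means at most
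$$h_1=\sigma\|\omega\|\{(2/m_2)^{1/2}+\|\mathcal Rz\|\}.$$
Thus $E_1\Pi(\sigma z)\le2^JE_1e^{h_1}$. By (28), $\|\mathcal Rz\|^2\le Cm^{-1}\chi^2$, for a chi-squared variable with at most $CJ$ degrees of freedom. Since $m_2\ge m/(4J)$, we have $h_1\le C(J+\Lambda)+\chi^2/4$. This proves (34).

*Step 5: conclusion.* By (31), (34), and the Cauchy–Schwarz and Markov inequalities,
$$E_1\big[\Pi(x)1\{\tau>n^{1/8}\}\big]\le e^{CJ}P_1(\tau>n^{1/8})^{1/2}\le e^{C(J+\Lambda)}n^{-1/16}\le e^{-J},$$
because $J+\Lambda\le2c_1\log n$. The event $G$ is independent of $(X,Y)$, and $|E(Y^a\mid X)|\le L+1$. Combining the last display with (30), (32) and (33) gives the bound on the bias.

Finally, $E(Y^2\mid X)\le L^2+B^2$. By (27), (31) and (33),
$$E|Y^a\Xi(\omega)|^2\le CP(G)^{-1}n^{1/4}e^{CJ}\le Cn^{1/2}$$
when $c_1$ is small. ∎
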